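# A Theory of Voting in the Condensed Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The condensed nearest neighbor rule keeps an example only when the examples kept so far misclassify it. Hart (1968) asked how much the rule would improve if every classification were made by a vote of $k$ neighbors. We answer the question for the worst case over distributions, in the limit of large samples. If $k$ is odd, $k\to\infty$ and $k/n\to0$, the worst limiting error in $\mathbb R^d$ is $\min(1,\tau_dL^*)$, up to absolute constants. Here $L^*$ is the Bayes error and $\tau_d$ is the kissing number. The lower bound holds for every odd $k\ge3$, fixed or growing, so no such amount of voting makes the rule universally consistent, even on the line. When the inputs have a density and $k$ grows, the limiting error is at most $2L^*$ plus a term that is exponentially small in $d$.

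## 1 Introduction

The subject of this paper is a learning algorithm that remembers only its mistakes. The algorithm cycles through $n$ training examples and classifies each one by its nearest neighbor in a *store*. A misclassified example is moved into the store. When a whole pass moves nothing, the remaining examples are discarded. This is the condensed nearest neighbor rule of Hart (1968).

Without condensing, the effect of voting is well understood. A single neighbor gives a limiting error of at most twice the Bayes error (Cover and Hart, 1967). A vote of $k$ neighbors, with $k\to\infty$ and $k/n\to0$, attains the Bayes error for every distribution (Stone, 1977). Hart closed his paper by asking how much his rule would gain from such a vote.

The difficulty is that the store is not a random sample. It favors noisy examples, and each entry affects all later entries. A large vote gives an accurate picture of the store, which may be a poor picture of the data.

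Section 2 defines the rule. Section 3 bounds its error for arbitrary distributions. The error grows by a factor that is governed by the kissing number.

Section 4 treats inputs with a density. There the factor is two, apart from a small additive term.

Section 5 shows that the kissing number cannot be avoided in general, however many neighbors vote. The cause is a single noisy example, which tilts the vote at one place. That place then absorbs the clean examples, while a neighboring place fills with noisy ones.

Section 6 combines the bounds to answer Hart's question. Section 7 reviews earlier work, and Section 8 lists what remains open.

## 2 The Condensed Rule

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. The input $X$ has distribution $\mu$ on Euclidean space $\mathbb R^d$, and the label $Y$ lies in a finite set. We assume that $\mu$ is *tie-free*:

$$\Pr(\|X-X_1\|=\|X-X_2\|)=0.$$

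Then $\mu$ has no atoms, and for $\mu$-almost every $x$ all spheres centered at $x$ have measure zero.

The examples in the store are called *prototypes*. The *voters* of a point are its $k$ nearest prototypes. The *vote* is their most frequent label, with a fixed order of the labels to settle draws. The algorithm is:

1. Store the first $k$ examples.
2. Visit the examples in cyclic order. Store an unstored example if the current vote at its input differs from its label.
3. Stop after a full pass in which nothing is stored.

Let $\hat g$ be the final vote, and let $L_n=\Pr(\hat g(X)\ne Y)$. [1] The number $k=k_n$ may depend on $n$.

Let $g(x)$ be a most probable label at $x$. An example is *clean* if $Y_i=g(X_i)$, and *noisy* otherwise. We write

$$r(x)=\Pr(Y\ne g(x)\mid X=x),\qquad L^*=\int r\,d\mu,\qquad d\nu=(1-r)\,d\mu .$$

Thus $\nu$ describes where the clean examples fall. The *wrong region* is $W=\{x:\hat g(x)\ne g(x)\}$. A misclassified test example is either noisy, or clean and in $W$. Therefore:

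$$L_n\le L^*+E\,\nu(W).\tag{1}$$

The *kissing number* $\tau=\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles of at least $60^\circ$. The $60^\circ$ caps around a maximal set of such vectors cover the sphere, and each has normalized area at most $e^{-d/8}$. Hence $\tau_d\ge e^{d/8}$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Arbitrary Distributions

We use two theorems of Besicovitch (Mattila, 1995, Chapter 2). The covering theorem concerns closed balls of bounded radius, one centered at each point of a bounded set. It gives a countable subfamily that covers the set and covers no point more than $N_d$ times. We may take $N_d\le C^d$ (Füredi and Loeb, 1994). The differentiation theorem says that, for a Borel set $A$ and $\mu$-almost every $x\in A$, the ratio $\mu(A\cap B)/\mu(B)$ tends to one as the ball $B$ centered at $x$ shrinks.

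**Theorem 1:** Suppose that $k/n\to0$. If $k\to\infty$, then:

$$\limsup_n L_n\le(1+4\tau_d)L^*.\tag{2}$$

In general, with $\kappa=\liminf_n k$:

$$\limsup_n L_n\le C\tau_dL^*\left(1+\frac{\log(1/L^*)}{\kappa}\right).\tag{3}$$

The right side of (3) is read as zero when $L^*=0$.

*Proof:* Let $B(x)$ be the open ball centered at $x$ whose radius is the distance to the farthest final voter of $x$. It contains fewer than $k$ prototypes. Let $B_u(x)$ be the smallest open ball centered at $x$ with $\mu$-measure $u/n$. This second ball does not depend on the data.

Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. Choose $a=a_n\ge k$ with $a/k$ bounded, and put

$$v=a/\delta,\qquad p=\Pr(\mathrm{Bin}(n,a/n)\le k).$$

Call a point $x\in W$ *regular* if:

(a) $\mu(B(x))<v/n$;

(b) at most $\varepsilon k$ examples in $B_v(x)$ have $g(X_i)\ne g(x)$;

(c) $n\,\nu(W\cap B(x))\le a+\varepsilon k$.

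We first bound the part of $W$ that is not regular.

If (a) fails, then $B_v(x)$ contains fewer than $k$ prototypes. By Lemma 1 below, the probability that this happens together with $n\nu(W\cap B_v(x))\ge a$ is at most $p$. The other points of $W$ at which (a) fails satisfy $\nu(W\cap B_v(x))<\delta\mu(B_v(x))$. By the covering theorem, applied to bounded subsets, these points have $\nu$-measure at most $N_d\delta$.

Since $v/n\to0$, the ball $B_v(x)$ shrinks to $x$ for almost every $x$. By the differentiation theorem, the count in (b) has expectation $o(v)=o(k)$. So (b) fails with probability $o(1)$.

Suppose that (a) holds and (c) fails. Take $j=\lfloor n\mu(B(x))/(\varepsilon k)\rfloor$. The ball $B_{j\varepsilon k}(x)$ contains fewer than $k$ prototypes, and $n\nu(W\cap B_{j\varepsilon k}(x))\ge a$. There are at most $v/(\varepsilon k)$ possible values of $j$. By Lemma 1, this case has probability at most $pv/(\varepsilon k)$.

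Now let $G$ be the set of regular points. A point $x\in G$ has at least $k/2$ voters whose label is not $g(x)$. By (a) and (b), at least $(1/2-\varepsilon)k$ of them are noisy. For a noisy prototype $z$, let $G_z$ be the set of points of $G$ that have $z$ as a voter. Lemma 2 below and (c) give

$$\frac{\nu(G_z)^2}{2\tau}\le\int_{G_z}\nu(G_z\cap B(x))\,d\nu(x)\le\nu(G_z)\,\frac{a+\varepsilon k}{n}.$$

Hence $\nu(G_z)\le2\tau(a+\varepsilon k)/n$. We sum over $z$, using the fact that the expected number of noisy examples is $nL^*$. Adding the irregular points, we get:

$$E\,\nu(W)\le2\tau L^*\,\frac{a/k+\varepsilon}{1/2-\varepsilon}+N_d\delta+p\left(1+\frac{a}{\varepsilon\delta k}\right)+o(1).\tag{4}$$

If $k\to\infty$, take $a=(1+\varepsilon)k$. Then $p\to0$. Letting $\delta$ and $\varepsilon$ tend to zero in (4), and using (1), proves (2).

In general, take $\varepsilon=1/4$ and $a=2k+32\log(1/\delta)$. Chernoff's inequality gives $p\le e^{-a/8}$. The third term of (4) is then at most $Ce^{-a/16}/\delta\le C\delta$.

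If $L^*=0$, let $\delta\to0$. If $\tau L^*\ge1$, then (3) is trivial. Otherwise take $\delta=L^*/N_d$. Since $\log(1/L^*)\ge\log\tau\ge d/8$, we have $\log(1/\delta)\le C\log(1/L^*)$, and (3) follows. $\square$

The first lemma says that a large wrong region leaves many clean prototypes behind, no matter how many passes the algorithm makes.

**Lemma 1:** Let $B$ be a fixed Borel set, and let $K$ be the final number of clean prototypes in $B$. For $m\ge0$ and $0<a\le n$:

$$\Pr\big(K\le m\text{ and }n\nu(W\cap B)\ge a\big)\le\Pr(\mathrm{Bin}(n,a/n)\le m).$$

*Proof:* We may assume that $n\nu(B)\ge a$. Call an example *inside* if it is clean and lies in $B$. Condition on the set of inside indices and on all the other examples. The inside inputs are then independent, with distribution $\nu_B=\nu(\cdot\cap B)/\nu(B)$.

For an inside index $i$, let $D_i$ be the set of points of $B$ where the vote differed from $g$ during at least one of the visits to $i$ so far. For $i\le k$, take $D_i=B$. Put $e_i=\nu_B(D_i)$.

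An unstored example has no influence on the votes. Given the history of the store, the unstored inside inputs are therefore independent, and the $i$-th has distribution $\nu_B$ conditioned to avoid $D_i$. A visit that raises $e_i$ from $e$ to $e'$ stores the example with probability $(e'-e)/(1-e)$.

We can thus generate the run from independent uniform variables $\omega_i$ on $[0,1]$. We store example $i$ as soon as $e_i\ge\omega_i$, and draw its input from $\nu_B$ conditioned on the newly added part of $D_i$.

The last pass uses the final vote. Hence every unstored inside index has $\omega_i>\nu_B(W)$. When $n\nu(W\cap B)\ge a$, it follows that $K$ is at least the number of inside indices with $\omega_i\le a/(n\nu(B))$. Without the conditioning, this number is $\mathrm{Bin}(n,a/n)$. $\square$

**Lemma 2:** Let $\lambda$ be a finite measure on $\mathbb R^d$ with no atom at $z$. Then:

$$(\lambda\times\lambda)\{(x,y):\|x-y\|<\|x-z\|\}\ge\frac{\lambda(\mathbb R^d)^2}{2\tau}.$$

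*Proof:* We may suppose that $z=0$ and that $\lambda$ has mass one. Join two points when the angle between them is less than $60^\circ$. An independent set in this graph has at most $\tau$ points. By Turán's theorem (Turán, 1941), any $m$ points span at least $m^2/(2\tau)-m/2$ edges.

Draw the points independently from $\lambda$ and let $m\to\infty$. Two independent points are then joined with probability at least $1/\tau$. If $x$ and $y$ are joined and $\|y\|\le\|x\|$, then

$$\|x-y\|^2<\|x\|^2+\|y\|^2-\|x\|\|y\|\le\|x\|^2.$$

By symmetry, this case accounts for at least half of the probability. $\square$

## 4 Densities

When $\mu$ has a density, nearby points can be examined with balls of the same radius. This lets us replace Lemma 2 by a spectral bound.

Let $-\theta_d$ be the minimum of the Fourier transform of the uniform distribution on the unit ball. At a frequency of length $t$, this transform equals $\Gamma(d/2+1)(2/t)^{d/2}J_{d/2}(t)$. The Bessel function $J_{d/2}$ is positive on $(0,d/2]$ and is bounded by one in absolute value (Watson, 1944). Therefore:

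$$\theta_d\le\Gamma(d/2+1)(4/d)^{d/2}\le C\sqrt d\,(2/e)^{d/2}.$$

**Theorem 2:** If $\mu$ has a density, $k\to\infty$ and $k/n\to0$, then:

$$\limsup_nL_n\le2L^*+\theta_d.$$

*Proof:* Let $f$ be the density, let $|\cdot|$ denote volume, and write $\theta=\theta_d$. Fix a small $\varepsilon>0$. Divide $\{f>0\}$ into countably many bounded Borel sets $A$, on each of which

$$g=\ell,\qquad\phi\le f\le(1+\varepsilon)\phi,\qquad\rho-\varepsilon\le r<\rho.$$

Here $\ell$, $\phi$ and $\rho$ depend on $A$. Since there are finitely many labels, $1-\rho$ is bounded away from zero.

Fix $A$. Let $D$ be the ball centered at the origin with $n\phi\rho|D|=(1-\varepsilon)k/2$. Its radius tends to zero.

For almost every $x\in A$, Lebesgue's differentiation theorem shows that the expected number of examples in $x+D$ with label other than $\ell$ is at most $(1-\varepsilon^2+o(1))k/2$. With probability tending to one, there are fewer than $k/2$ of them.

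Suppose that this is so and that $x\in W$. Then $x+D$ cannot contain all the voters of $x$. Every prototype in $x+D$ is therefore a voter, and at most $k/2$ of these have label $\ell$.

Apply Lemma 1 to $A\cap(x+D)$, with $m=k/2$ and $a=(1+\varepsilon)k/2$. Outside an event of probability $o(1)$, $x\in W$ implies:

$$|W\cap A\cap(x+D)|\le\alpha|D|,\qquad\alpha=\frac{(1+\varepsilon)\rho}{(1-\varepsilon)(1-\rho)}.\tag{5}$$

Let $G$ be the set of points of $W\cap A$ that satisfy (5). We have shown that $E\,\mu((W\cap A)\setminus G)\to0$.

Let $M$ be the operator on $L^2(\mathbb R^d)$ that averages a function over translates of $D$. By the definition of $\theta$, the operator $M+\theta$ is positive semidefinite. The Cauchy–Schwarz inequality and (5) give

$$\langle1_G,(M+\theta)1_A\rangle^2\le\langle1_G,(M+\theta)1_G\rangle\,\langle1_A,(M+\theta)1_A\rangle\le(\alpha+\theta)|G|\,(1+\theta)|A|.$$

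As $D$ shrinks, $M1_A\to1_A$ in $L^2$. The inner product on the left is thus $(1+\theta)|G|+o(1)$, uniformly in $G$. It follows that $|G|\le(\alpha+\theta)|A|+o(1)$. Hence

$$\limsup_nE\,\nu(W\cap A)\le(1+\varepsilon)(1-\rho+\varepsilon)(\alpha+\theta)\mu(A)\le\int_A\big(r+\theta+O(\varepsilon)\big)\,d\mu.$$

The implied constant depends only on the number of labels. We sum over $A$, which is allowed because each term is at most $\mu(A)$. We then let $\varepsilon\to0$ and use (1). $\square$

## 5 Random Label Noise

In this section there are two labels. The label is independent of the input and equals 1 with probability $\eta<1/2$. Thus $g=0$, $L^*=\eta$, and the noisy examples are those labeled 1.

We take $k=2h-1$, with $h\ge2$. The vote at a point can then be found by listing the prototypes in order of distance. The winner is the first label to appear $h$ times.

**Theorem 3:** There are absolute constants $c,\eta_0>0$ with the following property. Let $d\ge1$ and $0<\eta\le\eta_0$. Let $k_n\ge3$ be odd, with $k_n/n\to0$. Then there is a tie-free distribution $\mu$ on $[0,1]^d$ for which:

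$$\limsup_nL_n\ge\eta+c\min(1,\tau_d\eta).$$

Such distributions form a residual set in the weak topology.

*Proof:* Let $c_1$ be the constant of Lemma 3 below. Let $\mathcal E_n$ be the event that $\hat g(X)=1$ and that none of $X,X_1,\dots,X_n$ is equidistant from two of the others. Let $\mathcal G_j$ be the set of distributions on $[0,1]^d$ for which

$$\Pr(\|X-X_1\|\ne\|X-X_2\|)>1-1/j$$

and, for some $n\ge j$,

$$\Pr(\mathcal E_n)>c_1\min(1,\tau\eta).$$

The algorithm sees the inputs only through comparisons of distances. Both events are therefore open sets of samples. By the portmanteau theorem, $\mathcal G_j$ is open.

Every distribution on the cube is a weak limit, as $b\to\infty$, of uniform distributions on $b$ interior points in general position. Lemma 3 then shows that $\mathcal G_j$ is dense.

By Baire's theorem, $\bigcap_j\mathcal G_j$ is a dense residual set. Its members are tie-free. The bound follows from $L_n=\eta+(1-2\eta)\Pr(\hat g(X)=1)$. $\square$

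Here *general position* means that the points have distinct first coordinates and that none is equidistant from two others.

**Lemma 3:** There are absolute constants $c_1,\eta_0>0$ such that, for $d$, $\eta$ and $k_n$ as in Theorem 3, there are integers $b_n\to\infty$ with the following property. For all large $n$, the uniform distribution on any $b_n$ points in general position can be turned into a tie-free distribution with

$$\Pr(\hat g(X)=1)>c_1\min(1,\tau\eta)$$

by moving its mass an arbitrarily small distance.

*Proof:* We replace each of the given points, called *centers*, by a small cluster of mass $1/b_n$.

**Directions.** Let $d\ge2$. Take $\tau$ unit vectors with pairwise inner products at most $1/2$. At least half of them lie in some open half-space $\{\langle\cdot,u\rangle>0\}$. Keep these, and replace each vector $x$ by the unit vector along $x-tu$. At $t=0$, the inner product of two of them has derivative

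$$-(1-\langle x,y\rangle)(\langle x,u\rangle+\langle y,u\rangle)<0.$$

For small $t>0$ we thus have at least $\tau/2$ unit vectors at mutual distances strictly greater than one.

A random rotation puts each vector in the sector $\{v:v_2>10v_1>0\}$ with probability $\arctan(1/10)/(2\pi)>1/64$. Some rotation therefore puts at least $\tau/128$ vectors there. Keep $m=\min(\lceil\tau/128\rceil,\lfloor1/\eta\rfloor)$ of them. When $d=1$, put $m=0$.

**The cluster.** A cluster consists of a *hub* and $m$ *satellites*. The hub is made of five segments of length $1/100$, parallel to the first axis. The table gives their left ends. When $d=1$, the second coordinate is omitted.

| Site | Left end | Weight | Order in which it sees the other hub sites |
|---|---|---|---|
| $Q$ (bias) | $(-10,0)$ | $1/(\eta k)$ | $S,T,P,R$ |
| $S$ (sponge) | $(0,0)$ | $0.08/\eta$ | $T,P,Q,R$ |
| $T$ (trap) | $(2,1)$ | $0.40/\eta$ | $S,P,R,Q$ |
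| $P$ (probe) | $(6,0)$ | $1/400$ | $T,R,S,Q$ |
| $R$ (reservoir) | $(11,0)$ | $0.48/\eta$ | $P,T,S,Q$ |

Table 1. The five sites of a hub.

The hub is scaled by a factor $\varepsilon$ and placed at the center. The satellites are very short segments, at a common small distance from the center, in the $m$ chosen directions. Each has weight $1/400$. We fix the satellites first and then take $\varepsilon$ small.

Each site is a segment with uniform mass proportional to its weight. A sphere meets a segment in at most two points, so the distribution is tie-free.

The total weight $w$ of a cluster is at most $2/\eta$. Take $b_n=\lfloor n/(wk)\rfloor$. The expected number of examples in a site is then $(1+o(1))k$ times its weight.

The probes and satellites together have mass at least $(m+1)\eta/800\ge c\min(1,\tau\eta)$. It suffices to fix a point $x$ in a probe or satellite and prove that $\Pr(\hat g(x)=1)\ge c$. From now on, the sites are those in the cluster of $x$.

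In order of distance, $x$ sees its own site, then $T$, and then $R$ from one end to the other. For the probe, this is in Table 1. A satellite in direction $v$ sees the hub before the other satellites, and ranks the hub sites by decreasing inner product with $v$. The claim then follows from $v_2>10v_1>0$. We call the half of $R$ that $x$ sees first the *near half*.

We may also assume that all points of the hub rank the examples outside the hub as its center does. Indeed, for fixed $n$, the run with this convention agrees with the true run with probability tending to one as $\varepsilon\to0$. To see this, consider two outside examples:

- If their limits as $\varepsilon\to0$ differ, these limits are almost surely at different distances from our center.
- If both lie in another hub, the comparison is decided by the inner product of their unscaled difference with the difference of the two centers. This is almost surely nonzero.

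**The first phase.** The first phase lasts until the hub has $h$ prototypes of each label. Suppose that the hub contains at least $h$ examples of each label, and fewer than $h$ of the first $k$ examples.

While both prototype counts are below $h$, all points of the hub have the same vote. If one count reaches $h$ first, its label wins throughout the hub, and only the other label is stored. The phase must end. Otherwise, at termination, all hub examples with the losing label would be stored, and that label would win.

During this phase, the decision to store a hub example does not depend on its location in the hub. We may draw the location after the example is stored. The locations of the $2h$ prototypes and of the remaining hub examples are therefore independent draws from the hub.

**Bounded $k$.** Let $k<k_0$, where $k_0$ is the absolute constant chosen below. For large $n$, the counts of examples are nearly independent Poisson variables. The number of noisy examples in the hub has mean of order $k$. With probability bounded below in terms of $k_0$ alone, all of the following happen:

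- The probe and the site of $x$ contain no examples.
- The hub contains exactly $h$ noisy examples, at least $h$ clean ones, and none of the first $k$.
- The first phase puts $h$ clean prototypes in $S$, $h-1$ noisy prototypes in $T$, and one noisy prototype in the near half of $R$.

The vote on $Q$, $S$ and $T$ is then 0 forever. The vote is always constant on $R$, since $R$ has fewer than $h$ noisy examples. At most $h$ clean examples are stored there, and their positions may be drawn when they are stored. With probability at least $2^{-h}$, none is in the near half. Then $\hat g(x)=1$.

**Large $k$: the votes.** Let $k\ge k_0$. Consider three events.

(E1) The number of noisy examples is at least $0.39k$ in $T$, between $0.47k$ and $0.49k$ in $R$, and at most $0.49k$ in $S\cup T\cup P$. Each of $T$ and $R$ has more than $h$ clean examples. The site of $x$ has at most $0.01k$ examples. The hub has fewer than $h$ of the first $k$ examples.

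(E2) The first phase puts at most $0.21k$ clean prototypes in $T$, and at least $k/5$ noisy prototypes in $R$.

(E3) The site $Q$ contains exactly one noisy example. This example is stored in the first phase, and no clean example of $Q$ is stored in that phase.

Assume these events, and consider the rest of the run, which we call the second phase.

List the prototypes of $S\cup T\cup P$ in order of storage, followed by those of $R$ from left to right. Call the $h$-th clean prototype in this list the *marker*. Let $Z$ be the number of noisy prototypes ahead of it. As long as $Q$ has no clean prototype, Table 1 gives:

$$\text{the vote on }S\cup Q\text{ is }1\iff Z\ge h-1,\qquad\text{the vote on }T\text{ is }1\iff Z\ge h.\tag{6}$$

To check (6), suppose first that the marker is in $R$. Points of $S\cup Q$ see the noisy prototype of $Q$ before $R$, while points of $T$ do not. If the marker is not in $R$, then $Z\le0.49k<h-1$, and all these votes are 0.

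At the start of the second phase, $Z\le h-1$. Storing a noisy hub example raises $Z$ by at most one. No other step raises it. The marker never moves to a later prototype.

The vote is constant on $R$, because $R$ has fewer than $h$ noisy examples and all its points rank the other hub prototypes alike. Once $R$ has $h$ clean prototypes, this vote is 0.

**Large $k$: the remaining randomness.** Since the vote is constant on $R$, we may draw positions in $R$ at the time of storage, in both phases. Let $U_1,U_2,\dots$ and $V_1,V_2,\dots$ be independent uniform points of $R$. They are used for its successive clean and noisy prototypes.

Likewise, by (6), we need not decide whether a clean example of $S\cup Q$ lies in $S$ or in $Q$ until it is stored. In the second phase we decide by independent coin tosses, each giving $Q$ with probability at most $13/k$. If one of (E1)–(E3) fails, or a toss gives $Q$, we make all the remaining draws at once.

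The *stretch* of a noisy hub example consists of the clean examples of $S\cup Q$ between it and the preceding noisy hub example, in cyclic order. A stretch is *short* if it has fewer than $\eta^{-1/2}$ members.

The points $V_1,\dots,V_{\lfloor k/5\rfloor}$ cut $R$ into *gaps*. Let $u_j$ be the number of $U_1,\dots,U_h$ in the $j$-th gap. We need four more events, in which $C_1$ is an absolute constant.

(E4) The first $h$ tosses all give $S$.

(E5) The near half contains at most $0.26k$ of $U_1,\dots,U_h$, and at least $0.23k$ of $V_1,\dots,V_{\lceil0.47k\rceil}$.

(E6) $\sum_ju_j^2\le C_1k$.

(E7) At most $k\eta^{1/3}$ stretches are short.

A hub example lies in $Q$ with probability $\pi\in[1/(2k),2/k]$. With high probability, the hub meets the conditions for the first phase and has at most $k$ noisy examples. Given this, (E3) has probability at least $h\pi(1-\pi)^{2k}$. The event (E4) is independent of it and has probability at least $(1-13/k)^h$. So (E3) and (E4) hold together with probability at least an absolute constant $c_2$.

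By Chebyshev's inequality, (E1), (E2) and (E5) hold with probability tending to one as $k$ and $n$ grow. For (E2), note that the two means are about $5k/24$ and $k/4$.

Two of the points $U_i$ share a gap with probability $2/(\lfloor k/5\rfloor+2)$. Hence $E\sum_ju_j^2\le Ck$, and (E6) fails with probability at most $C/C_1$.

For (E7), consider the hub examples that are noisy or lie in $S\cup Q$. Each is noisy independently, with probability at most $C\eta$. When there are at least two noisy ones, a short stretch requires another noisy example among the $\lceil\eta^{-1/2}\rceil$ cyclic predecessors in this sequence. The expected number of noisy examples with this property is at most $Ck\eta^{1/2}$. So (E7) fails with probability at most $C\eta^{1/6}$, apart from the failure of (E1).

Choose $C_1$ large, and then $k_0$ large and $\eta_0$ small. For all large $n$, the seven events hold together with probability at least $c_2/2$. We assume them from now on.

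**Large $k$: the trap stores few clean examples.** Once $S\cup T\cup P$ has $h$ clean prototypes, the votes in (6) are 0. So at most $h$ clean examples are ever stored in $S\cup Q\cup T$. By (E4), none is stored in $Q$. Thus (6) holds until the end.

Let $J$ be the number of noisy hub examples that are stored in the second phase at a moment when $Z\ge h-1$. Consider one of them. Since the visit to the preceding noisy hub example, $Z$ has not increased. By (6), every member of its stretch was misclassified when visited, and so is a prototype. There is at most one exception, the stretch during which the second phase began.

The stretches are disjoint, and they contain at most $h$ prototypes in all. Using (E7), we get:

$$J\le1+h\eta^{1/2}+k\eta^{1/3}\le1+2k\eta^{1/3}.\tag{7}$$

The quantity $\max(0,Z-h+1)$ starts at zero and increases by at most $J$ in total. Hence there are at most $J$ steps at which $Z$ decreases from a value of at least $h$.

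Suppose that a clean example of $T$ is stored in the second phase. Just before this, $Z\ge h$ and the marker is in $R$. Charge the example to the marker. The marker then moves to an earlier prototype, so no prototype is charged twice.

Call a gap *hit* if it contains a charged prototype. By (E2), the points that separate the gaps are all present throughout the second phase. When the marker leaves a gap for a gap further left, it passes a noisy prototype, and $Z$ decreases.

So, for every hit gap except the last, $Z$ decreases at some step from the first charge in that gap up to the marker's departure. The first such decrease starts from a value of at least $h$. Different gaps give different steps. There are therefore at most $J+1$ hit gaps.

By the Cauchy–Schwarz inequality, (E6) and (7), the number of clean examples stored in $T$ during the second phase is at most

$$\sum_{j\text{ hit}}u_j\le\sqrt{(2+2k\eta^{1/3})\,C_1k}\le0.01k.$$

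The last inequality holds after a further increase of $k_0$ and decrease of $\eta_0$.

**Large $k$: the final vote.** At termination, both $T$ and $R$ have unstored clean examples. The vote is constant on each of them, so it is 0. All their noisy examples are therefore stored.

Consider the prototypes that $x$ sees first: those in its own site, in $T$, and in the near half of $R$. The number of clean ones is at most

$$0.01k+(0.21k+0.01k)+0.26k=0.49k<h.$$

The number of noisy ones is at least $0.39k+0.23k\ge h$. Hence $\hat g(x)=1$. $\square$

## 6 Application

We can now say how much voting achieves in the worst case.

**Theorem 4:** Let $d\ge1$ and $0<\eta\le1/2$.

(i) Let $k_n$ be odd, with $k_n\to\infty$ and $k_n/n\to0$. With the supremum taken over tie-free distributions whose Bayes error is $\eta$:

$$c\min(1,\tau_d\eta)\le\sup\,\limsup_nL_n\le5\min(1,\tau_d\eta).$$

(ii) There is no sequence of odd numbers $3\le k_n\le n$ for which $L_n\to L^*$ for every tie-free distribution.

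*Proof:* The upper bound in (i) is (2). The lower bound is Theorem 3 when $\eta\le\eta_0$. For larger $\eta$ it follows from $L_n\ge\eta$.

If $k_n/n\to0$, then (ii) follows from Theorem 3. Otherwise $k_n\ge\gamma n$ infinitely often, for some $\gamma>0$. Take uniform inputs on the cube, with deterministic labels and $\Pr(Y=1)=\gamma/4$. Along this subsequence, with probability tending to one, the sample has too few ones to win any vote. The error tends to $\gamma/4$, although $L^*=0$. $\square$

Since $\tau_d\ge e^{d/8}$, a dimension of $8\log(1/\eta)$ is enough to turn a noise rate $\eta$ into a constant error rate. On the same distribution and with the same growing $k$, the uncondensed rule has limiting error $\eta$.

We may also compare voting with Hart's original rule. By (3), the rule with $k=1$ has limiting error at most $C\tau_d\eta\log(1/\eta)$. By Theorem 3, an odd number of voters improves on its worst case by at most a factor of order $\log(1/\eta)$. The exponential dependence on dimension remains.

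## 7 Related Work

Aha *et al.* (1991) found in experiments that storing only mistakes makes a learner sensitive to noise. Wilson and Martinez (2000) survey and test many reduction rules, including Hart's. I know of no earlier analysis of the limiting error of Hart's rule with $k>1$.

Much of the theory of condensing concerns the size of the store. Christiansen (2013) bounds it for Hart's original rule by a perceptron argument. Flores-Velazco and Mount (2019) give size bounds for other heuristics. Gottlieb *et al.* (2014) give approximation and hardness results for the smallest consistent subset. They also observe that, for $k=3$, a sample need not classify itself correctly.

A bound on size gives a bound on error by sample compression (Littlestone and Warmuth, 1986). Lemma 1 is a local statement in the same spirit.

Some other reduction rules are consistent. Devroye *et al.* (1996, Chapter 19) choose prototypes by empirical error. Hanneke *et al.* (2021) relabel a net by majority vote and obtain universal consistency. Gottlieb *et al.* (2023) prove consistency for a weighted condensing rule with deterministic labels. Theorem 4 shows that Hart's rule does not become universally consistent through voting.

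Several of our tools are classical. Lemma 2 is a form of the cone argument of Stone (1977). The link between kissing numbers and nearest neighbor graphs is well known (Eppstein *et al.*, 1997). The last step of Theorem 2 is Hoffman's eigenvalue bound, whose Euclidean form is developed by Bachoc *et al.* (2014).

## 8 Future Work

Theorem 3 does not produce a distribution with a density. It remains open whether the rule with growing $k$ is consistent for all densities, and whether the term $\theta_d$ in Theorem 2 is needed.

For bounded $k$, the bounds of Theorems 1 and 3 differ by a factor of order $1+\log(1/L^*)/k$. The lower bound is proved only for odd $k\ge3$. We have also not determined the size of the store.

## 9 Conclusion

We have obtained three results on voting in the condensed nearest neighbor rule. For arbitrary tie-free distributions, a growing vote keeps the limiting error within a factor $1+4\tau_d$ of the Bayes error. For densities, it gives the factor two of Cover and Hart, up to an exponentially small term. In general, the kissing number is necessary for every odd number of voters above one. Voting removes the effect of label noise when all examples are kept, but it need not do so when only the mistakes are kept.

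## Notes

1. The probability is over both the training sample and the test example. The algorithm always stops, because each example is stored at most once. At the end, every discarded example is classified correctly. For $k>1$, a prototype need not be.
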